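# Class-incremental Prediction Set with Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

A deployed classifier keeps meeting new classes, yet often learns only whether one guess was right. Under such bandit feedback, the worst-case cost of learning grows linearly with the number of classes. We show that a single out-of-distribution (OOD) arm removes this dependence. The arm asks whether an instance lies outside all classes discovered so far, and a success adds its class to them.

Suppose first that a discovery reveals the name of the class. For i.i.d. data and $e^d$ candidate classifiers with sets of size at most $s$, $\tilde O((d^2+sd)/\varepsilon^2)$ rounds suffice to compete with the best candidate that meets a prescribed recall on every class. The recall falls short by at most $\varepsilon$ overall and by at most $\varepsilon/p$ on a class of probability $p$. For single-valued prediction, the learnable hypothesis classes are exactly those learnable with full labels, both for i.i.d. data and against an oblivious adversary. We determine the worst-case rates up to logarithms.

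Suppose next that the data are i.i.d. and names are never revealed, so that every round returns one bit. After a discovery stage of length $n$, a further $\tilde O(s^2d^2/\varepsilon^3)$ rounds evaluate any $e^d$ candidates that depend on that stage only through the unordered first examples of the classes. This bound is polylogarithmic in $n$ and, in this generality, tight up to logarithms for $s=1$. The proof uses the discovery time of a class as a random hash of its label.

## 1 Introduction

In many classification systems, the list of classes is not known in advance. A malware filter meets new families, and a content moderation system meets new kinds of abuse. Such a system should report several labels for an ambiguous instance, report none for an unfamiliar one, and learn to recognize each new class after finding it. Its supervision is often limited to a reviewer who confirms or rejects one suggestion.

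Set-valued classification addresses the first two needs. Sadinle et al. (2019) minimize the prediction set size under class-specific recall constraints. Guan & Tibshirani (2022) and Wang & Qiao (2023) use the empty set to flag OOD instances. Wang & Qiao (2024) bring prediction sets to bandit feedback, and their BanditGPS method (Wang & Qiao, 2025) adds an OOD arm to the $K$ class arms. BanditGPS pools all unfamiliar instances into one class, and its authors leave class-incremental learning as an open direction.

However, the theory of bandit classification suggests that a growing list of classes is expensive. With $K$ labels and $e^d$ hypotheses, the sample complexity has order $Kd/\varepsilon+d/\varepsilon^2$ up to logarithms (Erez et al., 2026). With infinitely many labels, even the constant classifiers cannot be learned. Learnability is governed by bandit dimensions that can be infinite when their supervised counterparts equal one (Raman et al., 2024; Hanneke et al., 2026). It is not evident that an OOD arm helps, since it can succeed only once per class and each success creates one more arm to explore.

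This article makes four contributions. First, when discoveries reveal names, we construct prediction sets with recall control at a cost independent of $K$. Second, we show that the OOD arm then restores both classical characterizations of multiclass learnability. Third, when names are withheld, we show that the record of the discovery stage already determines the total coverage of all but $\tilde O(s^2d/\varepsilon^2)$ discovered classes. The arms of the other classes need never be pulled. Fourth, we prove matching lower bounds for single-valued prediction. Table 1 summarizes the rates.

**Table 1:** Worst-case rates for $e^d$ single-valued classifiers, up to logarithms. The last two rows are new and allow any number of classes.

| Feedback | Rounds for excess error $\varepsilon$ | Regret when the arm is the prediction |
|---|---|---|
| Full labels | $d/\varepsilon^2$ | $\sqrt{dT}$ |
| Bandit, no OOD arm | $Kd/\varepsilon+d/\varepsilon^2$ | $\sqrt{KdT}$ |
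| OOD arm, names revealed | $d^2/\varepsilon^2$ | $(dT)^{2/3}$ |
| OOD arm, no names (after discovery, under Assumption 3) | $d^2/\varepsilon^3$ | not studied |

Section 2 defines the models and reviews related work. Section 3 gives the algorithms, and Section 4 states the theorems. Sections 5 and 6 discuss limitations and conclude. All proofs are in the Appendix.

## 2 Preliminary

**Set-valued Classification:** Let $\mathcal Y$ be a countable label space and $(X,Y)\sim P$. Write $p_y=\mathbb P[Y=y]$, and let $K\le\infty$ be the number of classes with $p_y>0$. A classifier $h$ maps an instance to a finite subset of $\mathcal Y$. Its coverage and its recall on class $y$ are
$$\mathrm{cov}(h)=\mathbb P[Y\in h(X)],\qquad \mathrm{rec}_y(h)=\mathbb P[Y\in h(X)\mid Y=y].$$
For a single-valued classifier, coverage is accuracy. We measure the cost of a set by a known loss $\ell$ with values in $[0,1]$. For sets of size at most $s$, one example is $\ell(S)=\lambda|S|/s+(1-\lambda)\mathbb 1\{S\neq\emptyset\}$, which trades set size against OOD detection as in BanditGPS.

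**Class-incremental Bandit Feedback:** The learner keeps a *catalogue* $D$ of discovered classes, initially empty. In round $t$, it sees $X_t$, predicts, and pulls at most one arm.

- A class arm $y$ returns $\mathbb 1\{Y_t=y\}$.
- The arm $\mathsf{ood}$ returns $\mathbb 1\{Y_t\notin D\}$. On success, the class $Y_t$ joins $D$ and receives an arm, and $X_t$ becomes its *prototype* $Z_{Y_t}$.

The catalogue grows in no other way. In the *named model*, a discovery also reveals $Y_t$, so each class is annotated at most once. As in standard bandit classification (Kakade et al., 2008), any $y\in\mathcal Y$ may then be pulled. In the *anonymous model*, a class is known only through its arm and its prototype. This is the setting of prototype-based open-world recognition (Bendale & Boult, 2015; Snell et al., 2017), with feedback reduced to one bit.

**Multiclass Learnability:** With full labels, a class $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ is PAC learnable exactly when its DS dimension is finite (Daniely & Shalev-Shwartz, 2014; Brukhim et al., 2022). It admits sublinear regret exactly when its Littlestone dimension is finite (Daniely et al., 2015; Hanneke et al., 2023). We use two facts about these dimensions.

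1. If the Littlestone dimension is $d$, the Standard Optimal Algorithm (SOA) makes at most $d$ mistakes on every realizable sequence (Daniely et al., 2015).
2. If the DS dimension is finite, then $\mathcal H$ has compression size $k(m)=\mathrm{polylog}(m)$ (Brukhim et al., 2022). This means that, for each $m$, there is a fixed map $\rho$ with the following property. Every realizable sample of size at most $m$ contains a tuple of at most $k(m)$ examples from which $\rho$ builds a classifier consistent with the whole sample.

**Earlier Techniques:** Our policy design adapts low-variance exploration from Erez et al. (2024b; 2026), Erez & Koren (2025) and Cohen et al. (2025), and we do not claim it as new. The reduction to finite families by compression follows Cohen et al. (2025). Our online algorithm combines exponential weights (Auer et al., 2002), label-efficient prediction (Cesa-Bianchi et al., 2005) and SOA experts (Ben-David et al., 2009; Hanneke et al., 2023). One lower bound adapts an instance of Erez et al. (2024a). The discovery-time estimator is related in spirit to missing-mass estimation (Good, 1953) and complementary labels (Ishida et al., 2017). Its analysis uses standard decoupling (de la Peña & Giné, 1999).

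## 3 Methodology

Fix $\varepsilon,\delta\in(0,1/2]$. The symbols $c,C,C_1,C_2$ denote absolute constants. The notation $\tilde O$ hides polylogarithmic factors in $d,k,s,n,T,1/\varepsilon,1/\delta$, but none in $K$.

**Harvesting Labels:** In the named model, pull an arm uniformly from $D\cup\{\mathsf{ood}\}$. Exactly one of these arms succeeds, whatever the label is. The successful rounds therefore form an unbiased labeled sample. Since each success adds at most one arm, $m$ labels cost $O(m^2)$ rounds.

In the anonymous model, we harvest only from a chosen set $S\subseteq D$. Each round picks an element of $S\cup\{\text{blank}\}$ uniformly. If it is a class, we pull its arm and record the example on success. If it is blank, we record a dummy example whose label belongs to no prediction set.

**Policy Design:** The harvested labels serve only to tell us which arms are worth pulling. Let $\mathcal G$ be a finite family with sets of size at most $s$, and let $L\ge\log(8|\mathcal G|/\delta)$. Put
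$$m=\lceil C_1L\log(1/\varepsilon)/\varepsilon\rceil,\qquad N=\lceil C_2sL\log(1/\varepsilon)/\varepsilon^2\rceil .$$
Given harvested examples $(X_i,Y_i)_{i\le m}$, start with the uniform distribution $w_1$ on $\mathcal G$ and define
$$P_i(x,y)=\sum_hw_i(h)\mathbb 1\{y\in h(x)\},\qquad Q_i=L+\sum_{j<i}P_j,$$
$$g_i(h)=\frac{L\,\mathbb 1\{Y_i\in h(X_i)\}}{Q_i(X_i,Y_i)},\qquad w_{i+1}(h)\propto w_i(h)(1+g_i(h)).$$
Let $Q=Q_{m+1}$. For $N$ fresh rounds, test the label $A_t=y$ with probability $\pi(y\mid X_t)=(Q(X_t,y)-L)/(sm)$. These probabilities sum to at most one. The coverage estimate is
$$\hat C(h)=\frac1N\sum_t\frac{\mathbb 1\{A_t=Y_t\in h(X_t),\ Q(X_t,A_t)\ge2L\}}{\pi(A_t\mid X_t)}.\tag{1}$$
In the named model, an uncatalogued label can be tested by pulling $\mathsf{ood}$.

**Recall Control:** Let $1-\gamma$ be the desired recall, and let $F$ be a finite set of classes. Enlarge the candidate family $\mathcal H$ to $\mathcal H_F$ by adding the classifiers $h\cap\{y\}$ and the constant classifiers $\{y\}$, for $h\in\mathcal H$ and $y\in F$. Let $\hat p$ estimate the total probability of the classes to be covered. Accept $h\in\mathcal H$ if
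$$\hat C(h)\ge(1-\gamma)\hat p-2\varepsilon,\qquad \hat C(h\cap\{y\})\ge(1-\gamma)\hat C(\{y\})-2\varepsilon\quad\forall y\in F.\tag{2}$$
Return the accepted classifier with the least empirical loss on $O(L/\varepsilon^2)$ fresh instances.

> **Algorithm 1 (named model).**
> 1. Harvest $m_0=\lceil\varepsilon^{-1}\log(1/(\varepsilon\delta))\rceil$ examples, and let $F$ be their set of labels.
> 2. Harvest $m$ more examples and compute (1) for $\mathcal G=\mathcal H_F$.
> 3. Select a classifier by (2) with $\hat p=1$.

**Online Prediction:** Let $\mathcal H$ have Littlestone dimension $d$, and fix $\beta\le\eta\le1/(4\sqrt T)$. In each round, every arm of $D\cup\{\mathsf{ood}\}$ is pulled for exploration with probability $\eta$. We call a successful exploration a *reveal*.

There is one expert for each $J\subseteq[T]$ with $|J|\le d$. It predicts with the SOA trained on the past reveals whose times lie in $J$. The learner draws an expert according to the current weights and follows it. Let $P_t$ be the resulting distribution of the predicted label.

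With the remaining probability $a_t=1-\eta(|D|+1)$, the learner pulls its prediction. Overall, the pull succeeds with probability $q_t=\eta+a_tP_t(Y_t)$. After a success, the weight of each correct expert is multiplied by $e^{\beta/q_t}$. The weights start uniform. If $\eta(|D|+1)$ ever exceeds $1/2$, the learner acts arbitrarily from then on.

**Coverage from Discovery Times:** In the anonymous model, the learner first pulls $\mathsf{ood}$ for $n$ rounds. This discovers every class that a fully supervised learner would see in those rounds. Candidate classifiers are then built from the prototypes, which consequently cannot be used to validate them. Every other round of this stage has returned only the answer "old".

These answers carry information through their timing. An instance of class $y$ can be old only after $y$ has been discovered. At that moment, the arrival rate of old instances with $y\in h(x)$ jumps by $\mathbb P[Y=y,\ y\in h(X)]$. The sum of these jumps is the coverage of $h$. Individual jumps may be far too small to detect, but their sum can be estimated.

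Stamp the rounds with the order statistics $U_1<\dots<U_n$ of $n$ independent uniform points in $[0,n]$. Let $\tau_y$ be the stamp of the discovery of $y$, and put $\Delta(u)=\min\{u,n-u\}$. For a family of at most $e^d$ candidates, set
$$\kappa=\log\frac{100n}{\delta},\qquad L=d+\kappa,\qquad r=\Big\lceil\log_2\frac{8s}{\varepsilon}\Big\rceil,\qquad M=\frac{Cs^2L(\kappa+r^2)}{\varepsilon^2}.$$
Split the catalogue into $D_{\rm in}=\{y\in D:\Delta(\tau_y)\ge M\}$ and $D_{\rm edge}=D\setminus D_{\rm in}$.

Let $\psi$ be the piecewise linear function with
$$\psi(j)=(-1)^j\binom{2r}{r+j}\Big/\binom{2r}{r}\quad\text{for integers }|j|\le r,$$
and $\psi(j)=0$ at all other integers. Define
$$\Psi(\tau,u)=\psi\Big(\frac{(2r+2)(u-\tau)}{\Delta(\tau)}\Big)\mathbb 1\{\Delta(\tau)\ge M\}.$$
For $y\in D_{\rm in}$ we have $\Psi(\tau_y,\tau_y)=1$, whereas $\Psi(\tau_y,\tau_{y'})$ averages to almost zero for $y'\ne y$. In this sense, the discovery time is a hash of the label. We estimate the coverage on $D_{\rm in}$ by
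$$\hat C_{\rm in}(h)=-\sum_{t\le n:\ \text{old}}\ \sum_{y\in h(X_t)}\partial_u\Psi(\tau_y,U_t).\tag{3}$$

> **Algorithm 2 (anonymous model).**
> 1. Pull $\mathsf{ood}$ for $n$ rounds, then receive the candidates $\mathcal H$.
> 2. Compute (3) from the record of these rounds.
> 3. Harvest $m$ examples from $D_{\rm edge}$ and compute (1) for $\mathcal G=\{h\cap D_{\rm edge}:h\in\mathcal H\}$.
> 4. Estimate $\mathrm{cov}(h)$ by the sum of the two estimates.

## 4 Main Theorems

We use the following assumptions where indicated.

**Assumption 1.** The pairs $(X_t,Y_t)$ are i.i.d. from an unknown distribution $P$.

**Assumption 2.** The family $\mathcal H$ satisfies $\log|\mathcal H|\le d$ and $|h(x)|\le s$ for all $h$ and $x$, where $d,s\ge1$.

**Assumption 3.** In the anonymous model, let $D$ be the catalogue after the discovery stage. The candidates output subsets of $D$. Given the unordered set $\mathcal D=\{(y,Z_y):y\in D\}$, the family $\mathcal H$ is independent of the discovery rounds and their stamps.

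*Remark.* There is no restriction on the class probabilities or the label noise. Assumption 3 allows, for example, the rules that return the $s$ nearest prototypes under each of $e^d$ embeddings. It also allows networks trained on the prototypes in random order, and any side information about $P$.

**Theorem 1.** *In the named model, let $\mathcal H$ be fixed and let Assumptions 1 and 2 hold. With probability at least $1-\delta$, Algorithm 1 (with $\varepsilon,\delta$ rescaled by constants) uses*
$$\tilde O\Big(\min\Big\{K,\frac d\varepsilon\Big\}\frac d\varepsilon+\frac{sd}{\varepsilon^2}\Big)$$
*rounds and estimates $\mathrm{cov}(h)$ within $\varepsilon$ for every $h\in\mathcal H$. If $\mathcal H^+=\{h\in\mathcal H:\mathrm{rec}_y(h)\ge1-\gamma\text{ whenever }p_y>0\}$ is nonempty, its output also satisfies*
$$\mathbb E\,\ell(\hat h(X))\le\min_{h\in\mathcal H^+}\mathbb E\,\ell(h(X))+\varepsilon,\qquad \mathrm{rec}_y(\hat h)\ge1-\gamma-\frac{\varepsilon}{p_y}\tag{4}$$
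*for every $y$ with $p_y>0$, and $\mathrm{cov}(\hat h)\ge1-\gamma-\varepsilon$.*

After $T$ rounds, the class-specific deficit is $\tilde O((d+\sqrt{sd})/(p_y\sqrt T))$. This has the same form as the recall bound of BanditGPS, but it needs no assumption on multipliers and no prior list of the classes that occur. The coverage bound protects the rare classes collectively, even when they hold all of the probability.

The next theorem treats infinite hypothesis classes. Regret means the expected number of mistakes minus that of the best $h\in\mathcal H$, on a sequence fixed in advance.

**Theorem 2.** *In the named model, let $\mathcal H\subseteq\mathcal Y^{\mathcal X}$.*

*(a) Under Assumption 1, $\mathcal H$ is agnostically PAC learnable if and only if its DS dimension is finite. If it has compression size $k\cdot\mathrm{polylog}(m)$, then $\tilde O(k^2/\varepsilon^2)$ rounds suffice.*

*(b) Sublinear worst-case regret is possible if and only if the Littlestone dimension is finite. If this dimension is at most $d$, where $d\ge1$, then for $T\ge2$ the following regrets are achievable:*

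1. *$O(d\sqrt T\log T)$, in the protocol of Section 2;*
2. *$O((dT\log T)^{2/3})$, if the pulled arm is the prediction and every $\mathsf{ood}$ pull counts as a mistake;*
3. *$O(T^{3/4}\sqrt{d\log T})$, if the prediction is separate but only arms in $D\cup\{\mathsf{ood}\}$ may be pulled.*

Thus one annotation per class closes the gap in learnability between bandit feedback and full supervision. We now remove the annotations.

**Theorem 3.** *In the anonymous model, let Assumptions 1–3 hold and let $n\ge1$ be arbitrary.*

*(a) With probability at least $1-\delta$, Algorithm 2 (with $\varepsilon,\delta$ rescaled by constants) estimates $\mathrm{cov}(h)$ within $\varepsilon$ for every $h\in\mathcal H$. The number of rounds it uses after the discovery stage is*
$$\tilde O\Big(\min\Big\{K,\frac{s^2d}{\varepsilon^2}\Big\}\frac d\varepsilon+\frac{sd}{\varepsilon^2}\Big).$$

*(b) Suppose also that $n\ge C\kappa(d+\kappa)/\varepsilon^3$. With the same probability and order of rounds, the learner can estimate $\mathbb P[Y\notin D]$ and every $\mathbb P[Y\notin D,\ h(X)=\emptyset]$ within $\varepsilon$. If $\mathcal H^+=\{h\in\mathcal H:\mathrm{rec}_y(h)\ge1-\gamma\ \forall y\in D\}$ is nonempty, it can also return $\hat h$ satisfying (4) for all $y\in D$ and $\mathrm{cov}(\hat h)\ge(1-\gamma)\mathbb P[Y\in D]-\varepsilon$.*

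For $K$ equally likely classes, discovering all but an $\varepsilon$ fraction takes about $K\log(1/\varepsilon)$ rounds even with full labels. For $s=1$, Theorem 3(a) adds only $\tilde O(d^2/\varepsilon^3)$ rounds to this. Starting a closed-world bandit algorithm after discovery would add $\tilde O(Kd/\varepsilon+d/\varepsilon^2)$.

**Theorem 4.** *There is $c>0$ such that the following hold for all integers $k\ge1$, all $\varepsilon\le c$ and all $T\ge400k^2$. The data are i.i.d., and the learner outputs at most one label per instance.*

*(a) In the named model, some class has Littlestone dimension and compression size at most $k$, and $\log|\mathcal H|=O(k\log(k/\varepsilon))$, with the following property. For every learner using at most $ck^2/\varepsilon^2$ rounds, some $P$ makes its excess error exceed $\varepsilon$ with probability at least $1/2$.*

*(b) In the named model, some classes of Littlestone dimension at most $k$, with $\log|\mathcal H|=O(k\log T)$, force regret $ck\sqrt T$ in case 1 of Theorem 2(b) and $c(kT)^{2/3}$ in case 2.*

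*(c) In the anonymous model, let $n\ge Ck\varepsilon^{-2}\log(k/\varepsilon)$. Consider any learner using at most $ck^2/\varepsilon^3$ rounds after the discovery stage. There are $P$ and a family obeying Assumption 3, with $s=1$ and $\log|\mathcal H|=O(k\log(k/\varepsilon))$, such that $\mathrm{cov}(\hat h)<\max_h\mathrm{cov}(h)-\varepsilon$ with probability at least $1/2$.*

## 5 Discussions

Our results concern the amount of feedback, and we report no experiments. The algorithms enumerate their candidates or experts. Matching these rates with gradient methods or an optimization oracle remains open.

The class-specific bound in (4) is vacuous when $p_y\le\varepsilon$, so such classes are protected only in aggregate. We also assume that the OOD arm answers exactly and that the catalogue starts empty.

Theorem 4(c) shows that Theorem 3(a) is tight for $s=1$ in its stated generality. The hard family uses side information about $P$, and the discovery stage pulls $\mathsf{ood}$ in every round. We do not know whether $\varepsilon^{-3}$ can be improved for a fixed family of prototype rules, or by choosing when to attempt discoveries.

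## 6 Conclusions

We studied bandit classification in which an OOD arm turns unfamiliar instances into new classes. When a discovery reveals a name, learnability is the same as with full labels, and the factor $K$ in the sample complexity is capped at about $d/\varepsilon$. When it reveals one bit, discovery times cap this factor at about $s^2d/\varepsilon^2$ after the discovery stage. The OOD arm is therefore a source of supervision for the discovered classes, as well as a means of finding new ones.

## A Appendix

### A.1 Concentration Inequalities

Let $\xi_i\in[0,1]$ be adapted, with conditional means $\mu_i$. Each of the inequalities
$$\sum_i\xi_i\le2\sum_i\mu_i+L,\qquad\sum_i\mu_i\le2\sum_i\xi_i+2L\tag{5}$$
fails with probability at most $e^{-L}$. This follows from Markov's inequality and the conditional bounds $\mathbb Ee^{\xi_i}\le e^{2\mu_i}$ and $\mathbb Ee^{-\xi_i}\le e^{-\mu_i/2}$.

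We also use Bernstein's inequality for a Poisson process $\Pi$ with intensity $\nu$ (Reynaud-Bouret, 2003). If $|f|\le B$, then with probability at least $1-2e^{-L}$,
$$\Big|\sum_{z\in\Pi}f(z)-\int f\,d\nu\Big|\le\sqrt{2L\int f^2d\nu}+BL.\tag{6}$$

### A.2 Proofs for the Named Model

**Lemma 5.** *Named harvesting produces i.i.d. examples from $P$. Harvesting from $S$ produces i.i.d. examples from a law $\tilde P$ with $\tilde P\ge P/2$ on $\{Y\in S\}$. With probability at least $1-e^{-m/4}$, collecting $m$ examples takes at most $2mB$ rounds. Here $B=\min\{K+1,m\}$ in the first case and $B=|S|+1$ in the second.*

*Proof.* In the named case, given the past and $(X_t,Y_t)$, the success probability is $1/(|D|+1)$. Thus each recorded example has law $P$ given the earlier ones. Before the $m$-th success, $|D|+1\le B$.

In the other case, a round produces a record with probability $(1+\mathbb P[Y\in S])/(|S|+1)$. The record has law $(P|_{\{Y\in S\}}+\delta_{\rm dummy})/(1+\mathbb P[Y\in S])$.

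In both cases, each round produces a record with conditional probability at least $1/B$. The Chernoff bound completes the proof. ∎

**Lemma 6.** *Suppose the $m$ examples in the policy design are i.i.d. from $\tilde P$, where $\tilde P\ge P/2$ on $\{(x,y):y\in h(x)\text{ for some }h\in\mathcal G\}$. With probability at least $1-\delta$, estimate (1) is within $\varepsilon$ of $\mathrm{cov}(h)$ for every $h\in\mathcal G$.*

*Proof.* Let $\Lambda=\log(1+m/L)\ge1$. We have $z\le2\log(1+z)$ on $[0,1]$, so pointwise in $(x,y)$,
$$\sum_{i\le m}\frac{P_i}{Q_i}\le2\sum_{i\le m}\log\frac{Q_{i+1}}{Q_i}\le2\Lambda .$$
The conditional means of $\langle w_i,g_i\rangle$ therefore sum to at most $2L\Lambda$. By (5), $\sum_i\langle w_i,g_i\rangle\le4L\Lambda+L$.

The weight update gives $\prod_i(1+g_i(h))\le|\mathcal G|\prod_i(1+\langle w_i,g_i\rangle)$. Taking logarithms, we get $\sum_ig_i(h)\le8L\Lambda+4L$. By (5) again, the conditional means of $g_i(h)$ sum to at most $26L\Lambda$. Since $Q_i\le Q$ and $\tilde P\ge P/2$ on the relevant pairs,
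$$\mathbb E_P\frac{\mathbb 1\{Y\in h(X)\}}{Q(X,Y)}\le\frac{52\Lambda}m\qquad\forall h\in\mathcal G.\tag{7}$$

Estimate (1) omits the pairs with $Q<2L$, so by (7) its bias is at most $104L\Lambda/m$. This is at most $\varepsilon/2$ for large $C_1$.

On the remaining pairs, $\pi\ge Q/(2sm)\ge L/(sm)$. Each summand of (1) is thus at most $sm/L$, and by (7) its second moment is at most $104s\Lambda$. Bernstein's inequality bounds the deviation by $O(\sqrt{s\Lambda L/N}+sm/N)$. This is at most $\varepsilon/2$ for large $C_2$. The total failure probability is at most $(1+3|\mathcal G|)e^{-L}\le\delta$. ∎

*Proof of Theorem 1.* There are at most $1/\varepsilon$ classes with $p_y\ge\varepsilon$. They all belong to $F$, except with probability $e^{-\varepsilon m_0}/\varepsilon\le\delta$.

Since $|\mathcal H_F|\le(|\mathcal H|+1)(m_0+1)$, we may take $L=O(d+\log(1/(\varepsilon\delta)))$. Lemma 5, applied to $m_0+m$ examples, and Lemma 6 give the stated number of rounds. They also give accuracy $\varepsilon$ on all of $\mathcal H_F$.

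Every $h\in\mathcal H^+$ then passes (2). Conversely, an accepted $h$ satisfies $\mathrm{cov}(h)\ge1-\gamma-4\varepsilon$ and
$$p_y\,\mathrm{rec}_y(h)\ge(1-\gamma)p_y-4\varepsilon\qquad\forall y\in F.$$
The last inequality is trivial for $y\notin F$, because then $p_y<\varepsilon$. By Hoeffding's inequality, all empirical losses are accurate within $\varepsilon$. Rescaling $\varepsilon$ and $\delta$ finishes the proof. ∎

*Proof of Theorem 2.* Full labels can simulate our feedback, so both dimension conditions are necessary.

(a) Fix $h^*\in\mathcal H$ with accuracy within $\varepsilon$ of the supremum. Harvest $m'$ examples and put $k'=k(m')$. Apply $\rho$ to every tuple of at most $k'$ of these examples. This gives a family $\mathcal G$ with $|\mathcal G|\le(m'+1)^{k'}$.

The examples on which $h^*$ is correct form a realizable sample, so some $f\in\mathcal G$ is correct on all of them. For a fixed tuple of indices, the other examples are independent of the reconstructed classifier. A union bound over tuples therefore gives
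$$\mathbb P[h^*(X)=Y\ne f(X)]\le\varepsilon,$$
except with probability $(m'+1)^{k'}e^{-\varepsilon(m'-k')}$. This probability is at most $\delta$ for some $m'=\tilde O(k/\varepsilon)$.

Continue harvesting, apply Lemma 6 to $\mathcal G$, and return the classifier with the largest estimate. Its excess error is at most $4\varepsilon$. We have used $\tilde O(k/\varepsilon)$ labels and hence $\tilde O(k^2/\varepsilon^2)$ rounds.

(b) While the algorithm runs, each round is a reveal with conditional probability exactly $\eta$. The size of $D$ is at most the number of reveals. Stopping requires more than $1/(4\eta)\ge\max\{4\eta T,\sqrt T\}$ reveals. By the Chernoff bound, this has probability at most $(e/4)^{\sqrt T}$, so stopping adds $O(1)$ to the regret. All sums below run over the rounds before stopping.

Let $\hat g_t(J)$ equal $1/q_t$ if the pull succeeds and expert $J$ is correct, and $0$ otherwise. Then $\beta\hat g_t\le1$, and there are at most $(T+1)^d$ experts. Write $w_t$ for the normalized weights. Using $e^z\le1+z+z^2$ for $z\le1$, we obtain, on every sample path and for every $J$,
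$$\sum_t\hat g_t(J)\le\sum_t\langle w_t,\hat g_t\rangle+\beta\sum_t\langle w_t,\hat g_t^2\rangle+\frac{d\log(T+1)}\beta.\tag{8}$$

Let $h^*$ be best on the sequence. Build $J^*$ in time order. Include $t$ if it is a reveal, $h^*$ is correct, and the SOA trained on the earlier members of $J^*$ is wrong. These examples are realizable and the SOA errs on each of them, so $|J^*|\le d$.

Each round in which $h^*$ is right and expert $J^*$ is wrong enters $J^*$ with probability $\eta$. The expected number of such rounds is therefore at most $d/\eta$.

Although $J^*$ is random, its prediction in round $t$ is determined before the pull. Hence $\hat g_t(J^*)$ is conditionally unbiased for its correctness. Taking expectations in (8) bounds the regret by
$$\frac{d\log(T+1)}\beta+\beta\,\mathbb E\sum_t\frac{P_t(Y_t)}{q_t}+\frac d\eta+O(1).\tag{9}$$

*Case 1.* Since $a_t\ge1/2$, we have $P_t(Y_t)/q_t\le2$. Take $\beta=\eta=1/(4\sqrt T)$.

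*Case 2.* Exploration adds at most $\mathbb E\sum_t\eta(|D|+1)\le\eta^2T^2+\eta T$ mistakes to (9). Take $\beta=\eta=(d\log T)^{1/3}T^{-2/3}$. If this value exceeds $1/(4\sqrt T)$, the claimed bound is $\Omega(T)$ and is trivial.

*Case 3.* Never pull the prediction, that is, set $a_t=0$. Then (9) still holds, with $P_t(Y_t)/q_t\le1/\eta$. Take $\eta=1/(4\sqrt T)$ and $\beta=\sqrt{\eta d\log(T)/T}$. If $\beta>\eta$, the claimed bound is again trivial. ∎

### A.3 Proofs for the Anonymous Model

**Lemma 7.** *Fix $\tau\in[0,n]$.*

*(i) We have $|\Psi(\tau,u)|\le1$, and $\Psi(\tau,u)=0$ whenever $\Delta(u)<M/2$. Almost everywhere, $|\partial_u\Psi(\tau,u)|\le6(r+1)/\Delta(u)$.*

*(ii) If $\tau'$ has density proportional to $e^{-pu}$ on $[0,n]$, for any $p>0$, then $|\mathbb E\Psi(\tau,\tau')|\le2^{-r}$.*

*Proof.* We may assume $\Delta(\tau)\ge M$. Put $b=\Delta(\tau)/(2r+2)$.

The support of $\Psi(\tau,\cdot)$ lies in $|u-\tau|\le\Delta(\tau)/2$. It is therefore contained in $[0,n]$, and on it $\Delta(\tau)/2\le\Delta(u)\le3\Delta(\tau)/2$. Since $|\psi|\le1$ and $|\psi'|\le2$, part (i) follows.

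For (ii), write $\psi(z)=\sum_{|j|\le r}\psi(j)[1-|z-j|]_+$, and set
$$\omega_j=\mathbb E\big[1-|(\tau'-\tau)/b-j|\big]_+\in[0,1].$$
A shift by $b$ multiplies the density by $e^{-pb}$, so $\omega_j=\omega_{-r}e^{-pb(j+r)}$. The binomial theorem gives
$$|\mathbb E\Psi(\tau,\tau')|=\frac{\omega_{-r}(1-e^{-pb})^{2r}}{\binom{2r}r}\le2^{-r}.\qquad∎$$

**Lemma 8.** *Under Assumptions 1–3, with probability at least $1-\delta$, every $h\in\mathcal H$ satisfies*
$$|\hat C_{\rm in}(h)-\mathrm{cov}(h\cap D_{\rm in})|\le36s(r+1)\sqrt{\frac LM}+12s\sqrt{\frac{\kappa L}M}+s2^{-r}\le\varepsilon .$$

*Proof.* The second inequality follows from the choices of $M$ and $r$. If $M>n/2$, both terms on the left are zero. So assume $M\le n/2$.

*Step 1: Poissonization.* Replace the discovery stage by a unit-rate Poisson process on $[0,n]$ with i.i.d. marks from $P$. Draw $\mathcal H$ from the same conditional law given $\mathcal D$, extended arbitrarily to catalogues on which it is undefined. Conditioning on exactly $n$ points recovers the original model, and this event has probability at least $1/(e\sqrt n)$. It suffices to show that the failure probability in the Poisson model is at most $5e^{-\kappa}$, because $5e^{-\kappa}\cdot e\sqrt n\le\delta$.

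The classes now arrive by independent Poisson processes. Together with Assumption 3, this has two consequences.

- Given $(\mathcal D,\mathcal H)$, the times $(\tau_y)_{y\in D}$ are independent, with densities proportional to $e^{-p_yu}$ on $[0,n]$.
- Given these times as well, the old points $(u,x,y')$ form a Poisson process with intensity $\mathbb 1\{y'\in D,\ u>\tau_{y'}\}\,du\,P(dx,y')$.

Fix $h\in\mathcal H$, and put $a_{yy'}=\mathbb P[y\in h(X),\ Y=y']$. Then $\sum_ya_{yy'}\le sp_{y'}$.

*Step 2: Noise from the instances.* Estimate (3) sums the function $f(u,x)=-\sum_{y\in h(x)}\partial_u\Psi(\tau_y,u)$ over the old points. Since $\Psi(\tau_y,n)=0$, its conditional mean is
$$\sum_{y,y'\in D}a_{yy'}\Psi(\tau_y,\tau_{y'})=\mathrm{cov}(h\cap D_{\rm in})+\sum_{y\ne y'}a_{yy'}\Psi(\tau_y,\tau_{y'}).\tag{10}$$
By Lemma 7(i), $|f|\le B:=12s(r+1)/M$. The integral of $f^2$ against the intensity is at most
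$$36s^2(r+1)^2\int_{\Delta(u)\ge M/2}\frac{du}{\Delta(u)^2}\le B^2M .$$
Since $M\ge L$, inequality (6) shows that (3) is within $3B\sqrt{ML}=36s(r+1)\sqrt{L/M}$ of (10), except with probability $2e^{-L}$.

*Step 3: Frequent classes.* Call a class frequent if its probability exceeds $p_0=4\kappa/M$, and rare otherwise. Every frequent class arrives before time $M/2$, except with probability $e^{-2\kappa}/p_0\le e^{-\kappa}$. Here we used $M\le n\le e^\kappa$. On this event, Lemma 7(i) shows that the last sum in (10) has no contribution from frequent $y'$.

*Step 4: Noise from the discovery times.* Condition only on $(\mathcal D,\mathcal H)$. Let $\mu_{y'}(\tau)=\mathbb E\Psi(\tau,\tau_{y'})$, and define
$$V=\sum_{y\ne y',\ y'\text{ rare}}a_{yy'}\big[\Psi(\tau_y,\tau_{y'})-\mu_{y'}(\tau_y)\big].$$
On the event of Step 3, Lemma 7(ii) shows that $V$ differs from the last sum in (10) by at most $s2^{-r}$.

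Let $A$ be a uniformly random subset of $D$. Let $V_A$ consist of the terms of $V$ with $y\in A$ and $y'\notin A$, so that $V=4\mathbb E_AV_A$. Given $A$ and $(\tau_y)_{y\in A}$, the variable $V_A$ is a sum of independent centered variables indexed by rare $y'\notin A$. The variable indexed by $y'$ ranges over an interval of length at most $2sp_{y'}$. Jensen's inequality and Hoeffding's lemma give, for every real $z$,
$$\mathbb Ee^{zV}\le\mathbb Ee^{4zV_A}\le\exp\Big(8z^2s^2\sum_{y'\text{ rare}}p_{y'}^2\Big)\le e^{8z^2s^2p_0}.$$
Hence $|V|\le s\sqrt{32p_0L}\le12s\sqrt{\kappa L/M}$, except with probability $2e^{-L}$.

A union bound over $\mathcal H$ gives total failure probability at most $4e^{d-L}+e^{-\kappa}=5e^{-\kappa}$. ∎

*Proof of Theorem 3.* (a) The size of $D_{\rm edge}$ is at most the number of stamps with $\Delta(U_t)<M$. This number is binomial with mean at most $2M$. So $|D_{\rm edge}|\le\min\{K,4M\}$, except with probability $e^{-2M/3}\le\delta$.

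Condition on the discovery stage and on $\mathcal H$. By Lemmas 5 and 6, Step 3 of Algorithm 2 estimates every $\mathrm{cov}(h\cap D_{\rm edge})$ within $\varepsilon$, using at most $2m(|D_{\rm edge}|+1)+N$ rounds. Lemma 8 handles $D_{\rm in}$. The two coverages add up to $\mathrm{cov}(h)$. Rescaling $\varepsilon$ and $\delta$ proves the claim.

(b) Every class outside $D$ has probability at most $2\kappa/n$, except with probability $ne^{-2\kappa}\le\delta$. Finish the procedure with $N_0=O(L/\varepsilon^2)$ pulls of $\mathsf{ood}$. The classes discovered in these rounds have total probability at most $2\kappa N_0/n\le\varepsilon/2$.

The conditional mean of $\mathbb 1\{\text{success},\ h(X_t)=\emptyset\}$ is therefore within $\varepsilon/2$ of $\mathbb P[Y\notin D,\ h(X)=\emptyset]$. By Azuma's inequality, the sample average estimates this probability within $\varepsilon$ for all $h$. The same argument estimates $\mathbb P[Y\notin D]$.

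Take $F=D$. The family $\mathcal H_F$ obeys Assumption 3, and its log-size is at most $d+\log(2n+2)$. Apply (a) to this family, and use (2) with $\hat p$ equal to the estimate of $\mathbb P[Y\in D]$. The selection argument in the proof of Theorem 1 gives the remaining claims. ∎

### A.4 Proofs of the Lower Bounds

The hard instances have integer parameters $k,R,K$ and real parameters $0<\alpha\le1/2$ and $q\in\{0,1/4\}$. The labels are $\mathbb Z_K\cup\{*\}$. The instance $X=(i,j,v)$ is uniform on $[k]\times[R]\times\mathbb Z_K$, and we call $i$ its block.

The parameter $\theta=(j_i,b_i)_{i\le k}$ is uniform on $([R]\times\mathbb Z_K)^k$. Define
$$h_\theta(i,j,v)=\begin{cases}v+b_i,&j=j_i,\\ *,&j\ne j_i.\end{cases}$$
The label is $*$ with probability $q$. Otherwise it is uniform on $\mathbb Z_K$, except that when $j=j_i$ it is replaced by $v+b_i$ with probability $\alpha$.

In a realizable sample, one label other than $*$ determines the parameter of its block. The class $\{h_\theta\}$ therefore has Littlestone dimension and compression size at most $k$. Its log-size is $k\log(RK)$. We call a prediction at $(i,j_i,v)$ a *hit* if it equals $v+b_i$.

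**Lemma 9.** *Let $c_0=1/40000$ and $\max\{k,20\}\le K\le c_0Rk/\alpha$. Suppose a learner in the named model pulls labels in $\mathbb Z_K$ at most $K^2$ times in expectation. At any fixed time, its prediction on a fresh instance, conditional on $j=j_i$, is a hit with probability at most $1/5$. The expectation and the probability include the draw of $\theta$.*

*Proof.* For a block $i$, stop the interaction once the rounds in that block contain either $n_1=\lceil40K^2/k\rceil$ pulls of labels in $\mathbb Z_K$ or $n_2=\lceil40(K+1)/k\rceil$ discoveries. There are at most $K+1$ discoveries in all. By Markov's inequality, the probability of stopping, averaged over $i$, is at most $1/20$.

Compare the stopped transcript with a null model in which no replacement occurs in block $i$. Under the null, $(j_i,b_i)$ is independent of the transcript, so a hit has probability at most $1/K$. We bound the divergence $\mathrm{KL}(\text{null}\,\|\,\text{true})$, averaged over $(j_i,b_i)$.

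Consider a round in block $i$. Its arm reveals $Y$ if $Y$ lies in some set $S$, and otherwise reports failure. Put $u=|S\cap\mathbb Z_K|/K$. We may also reveal whether $Y=*$, since this only increases the divergence. The two laws differ only if $j=j_i$, which has probability $1/R$. In that case, $v+b_i$ is uniform on $\mathbb Z_K$, and there are two possibilities.

- With probability $u$, it lies in $S$. The true law is at least $1-\alpha$ times the null law, so the divergence is at most $-\log(1-\alpha)\le2\alpha$.
- With probability $1-u$, it lies outside $S$. The divergence is then at most $\mathrm{kl}(u\,\|\,(1-\alpha)u)\le2\alpha^2u/(1-u)$, by the $\chi^2$ bound.

Thus the round contributes at most
$$3\alpha u/R.\tag{11}$$

A pull of a label in $\mathbb Z_K$ has $u=1/K$, and a pull of $*$ has $u=0$. Under the null, an $\mathsf{ood}$ pull succeeds with probability at least $u/2$. By the chain rule, the average divergence is at most
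$$\frac{3\alpha}R\Big(\frac{n_1}K+2n_2\Big)\le\frac{609\,\alpha K}{Rk}\le\frac1{50}.$$
Pinsker's and Jensen's inequalities bound the average total variation distance by $1/10$. The hit probability is at most $1/K+1/10+1/20\le1/5$. ∎

*Proof of Theorem 4.* (a) Take $R=1$, $q=0$, $\alpha=4\varepsilon$ and $K=\lfloor c_0k/\alpha\rfloor$. For small $\varepsilon$, Lemma 9 applies to every learner using at most $K^2=\Omega(k^2/\varepsilon^2)$ rounds.

A classifier with hit rate $\zeta$ has excess error at least $\alpha(1-\zeta)$. By Markov's inequality, $\zeta<1/2$ with probability at least $3/5$. This holds on average over $\theta$, and hence for some $\theta$.

(b) For case 1, take $R=1$, $q=0$, $K=\lceil\sqrt T\rceil$ and $\alpha=c_0k/K$. By Lemma 9, each round has expected regret at least $4\alpha/5$. The total is $\Omega(k\sqrt T)$.

For case 2, take $\alpha=1/2$, $q=1/4$, $R=\lceil C(T/k^2)^{1/3}\rceil$ and $K=\lfloor2c_0Rk\rfloor$. For large $C$, we have $K\ge20k$ and $K^2\ge2T/R$. At every instance, each action other than $h_\theta(X)$ has expected regret at least $1/8$.

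Suppose the regret, averaged over $\theta$, is at most $T/(16R)$. Then the expected number of pulls in $\mathbb Z_K$ that are not hits is at most $T/(2R)$. The expected number of hits is at most $T/R$. So Lemma 9 applies, and the regret is at least
$$\frac TR\cdot\frac45\cdot\frac18=\frac T{10R},$$
a contradiction. The regret therefore exceeds $T/(16R)=\Omega((kT)^{2/3})$.

(c) Take $R=1$, $q=0$, $\alpha=4\varepsilon$ and $K=\lfloor k/(200\alpha^2)\rfloor$, and drop the coordinate $j$. Suppose the learner uses $T'\le kK/(300\alpha)$ rounds after discovery. This budget is $\Omega(k^2/\varepsilon^3)$.

We hide the coordinates $(i,v)$ behind a random table. Let $\mathcal X=[W]$, and let $\Phi:\mathcal X\to[k]\times\mathbb Z_K$ have independent uniform entries. Draw $X$ uniformly, and generate $Y$ from $\Phi(X)$ as above. The candidates are the $K^k$ maps
$$x\mapsto\{h_{\theta'}(\Phi(x))\}\cap D,$$
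each redefined to be empty at the prototypes. For every fixed $(\theta,\Phi)$, Assumption 3 holds.

After discovery, give the learner the class names and all entries of $\Phi$ outside the prototypes. These determine the candidates. As $W\to\infty$, the $n+T'$ instances and one test instance are distinct with probability $1-o(1)$. Up to $o(1)$ in total variation, the learner therefore sees independent noise together with the following.

- In a discovery round, it sees either the name of a new class, or "old" together with $(i,v)$.
- In a later round, it sees $(i,v)$ and the feedback bit.

Use the null model for block $i$ from Lemma 9. Consider a discovery round in which a fraction $u$ of the classes is undiscovered. Each new name has probability $1/K$ under both laws. Only the outcomes $(\text{old},i,v)$ differ. Their null and true probabilities are
$$\frac{1-u}{kK}\qquad\text{and}\qquad\frac{(1-\alpha)(1-u)+\alpha\mathbb 1\{v+b_i\in D\}}{kK},$$
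where $D$ is the current catalogue. We have $\sum_v(\mathbb 1\{v+b_i\in D\}-(1-u))^2=Ku(1-u)$, so the $\chi^2$ bound gives divergence at most $2\alpha^2u/k$. The expected sum of $u$ over the stage equals the expected number of discoveries, which is at most $K$. The whole discovery stage thus contributes at most $2\alpha^2K/k\le1/100$.

Stop if some class is still undiscovered after round $n$. This has probability at most $Ke^{-n/K}\le1/20$. Otherwise, the OOD arm carries no further information. Block $i$ occurs in $T'/k$ later rounds in expectation, so by (11) these rounds contribute at most $3\alpha T'/(kK)\le1/100$.

As in Lemma 9, the hit rate $\zeta$ of the output has mean at most $1/5+o(1)$. Hence, with probability at least $1-2/5-1/20-o(1)$, all classes are discovered and $\zeta<1/2$. On this event, the candidate indexed by $\theta$ has coverage at least $\alpha+(1-\alpha)/K-K/W$. The output has coverage at most $\alpha/2+(1-\alpha)/K$.

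For large $W$, the gap exceeds $\varepsilon$ and the probability exceeds $1/2$. This holds on average over $(\theta,\Phi)$, and hence for some choice of them. ∎
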